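# Sharp convergence rates of the modified CQ algorithm under arbitrary step-size rules

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much any line search can speed up the modified (extragradient) CQ algorithm for the consistent Split Feasibility Problem (SFP). Projections are exact, step sizes are nonnegative, and the error is the squared distance from $Ax^k$ to $Q$. We construct one SFP in $\ell^2$ on which every run either has average step size $O(\|A\|^{-2})$ or ends worse than it began. It follows that no rule improves the worst-case order $1/N$ of the Armijo search, even if the rule knows the problem and takes unbounded steps. This holds when $C$ is the whole space and $Q$ is a box, and also when $C$ is a box and $Q$ is a point. For linear equations the optimal order is $N^{-4/3}$ instead. Given $N$ and a bound on $\|A\|$, that order is attained by steps which all pass the Armijo test.

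**Keywords** Split feasibility problem · Armijo line search · Extragradient method · Long steps · Lower complexity bound

## 1 Introduction

Let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. The Split Feasibility Problem (SFP) of Censor and Elfving [1] is to

$$\text{find } x\in C \text{ with } Ax\in Q. \tag{1.1}$$

Byrne's CQ algorithm [2] is the projected gradient method on $C$ for

$$f(x)=\tfrac12\|(I-P_Q)Ax\|^2,\qquad F(x):=\nabla f(x)=A^*(I-P_Q)Ax. \tag{1.2}$$

Yang [3] replaced $C$ and $Q$ by half-spaces. Qu and Xiu [4] removed the need to know $\|A\|$ by combining an Armijo search with the extragradient step of Korpelevich [5]. Gibali, Liu and Tang [6] proved weak convergence of the relaxed form of this modified algorithm in Hilbert spaces. In their LASSO experiments it needed fewer iterations than Yang's method with a constant step. Nguyen et al. [7] also explored the idea that an extragradient step allows longer steps and hence faster convergence. These observations raise the question studied here: *how fast can the modified CQ algorithm become with the best possible line search?*

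For the unmodified algorithm, step sizes alone can improve the classical order $1/N$. Following work on long steps such as [8], Altschuler and Parrilo [9] obtained the order $N^{-\log_2(1+\sqrt2)}\approx N^{-1.27}$ for gradient descent. Bok and Altschuler [10] extended it to projected gradients. Lower bounds for predetermined schedules were developed by Ma and Chen [11] and brought to this exponent by Ye and Liu [12]. Those bounds choose the function after seeing the schedule, so they do not apply to a line search. In fact, adaptive rules do better [13]. For the extragradient method, Wu et al. [14] showed that power-law steps accelerate unconstrained biaffine games.

We determine the optimal order for the modified CQ algorithm with exact projections and nonnegative steps. For general consistent problems it is $1/N$, so the search of Qu and Xiu is already optimal up to a constant. Our hard problem is fixed first, and the bound holds for **all step sequences at once**. It therefore covers exact, randomized and look-ahead searches. For linear equations the optimal order is $N^{-4/3}$, so the obstruction is nonlinear. To our knowledge, the general lower bound is new.

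As in [11, 12], we use chains in which selected long steps activate new coordinates. Two further facts make a single hard problem possible. First, an extragradient step of size $s$ can amplify a perturbation by a power of $s$. Second, the chain adapted to a given run needs only a coarse description. The amplification is large enough to pay for including every such chain in one problem.

Section 2 fixes notation. Section 3 states the algorithm and proves the general lower bound. Section 4 treats linear equations, and Section 5 concludes.

## 2 Preliminaries

The solution set of (1.1) is denoted by $\Omega$ and is always nonempty. We write $t_+=\max\{t,0\}$. A problem with starting point $x^0$ is called *normalized* if $\|A\|\le1$ and $\operatorname{dist}(x^0,\Omega)\le1$. By scaling, a bound on $f$ for normalized problems corresponds to the same bound multiplied by $\|A\|^2\operatorname{dist}(x^0,\Omega)^2$.

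**Definition 2.1** A *box* is a set $\{z:\langle \nu_j,z\rangle\in I_j\text{ for all }j\}$, where the vectors $\nu_j$ are nonzero and pairwise orthogonal and each $I_j$ is a closed interval containing $0$. An SFP is of

(i) *type I* if $C=H_1$ and $Q$ is a box;

(ii) *type II* if $C$ is a box and $Q=\{0\}$.

Projection onto a box acts separately along each $\nu_j$. In particular, for $B=\{z:\langle\nu_j,z\rangle\le b_j \text{ for all } j\}$ with $b_j\geq 0$,

$$P_Bz=z-\sum_j\frac{(\langle\nu_j,z\rangle-b_j)_+}{\|\nu_j\|^2}\,\nu_j. \tag{2.1}$$

**Remark 2.1** Take countably many problems of the same type, with uniformly bounded operators and square-summable starting points. Their Hilbert direct sum is again of that type. Its function $f$ is the sum of the individual functions, and $F$ and $P_C$ act separately on each summand.

## 3 The optimal rate of the modified CQ algorithm

### 3.1 The algorithm and its step sizes

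Given $x^0$ and numbers $\alpha_k,\beta_k\ge0$, consider

$$\bar x^k=P_C\big(x^k-\alpha_kF(x^k)\big),\qquad x^{k+1}=P_C\big(x^k-\beta_kF(\bar x^k)\big). \tag{3.1}$$

We call $\bar x^k$ the predictor. The modified CQ algorithm is the case $\beta_k=\alpha_k$. For $\gamma>0$ and $l,\mu\in(0,1)$, the rule of [4, 6] takes the largest $\alpha_k\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ that passes the test

$$\alpha_k\|F(x^k)-F(\bar x^k)\|\le\mu\|x^k-\bar x^k\|. \tag{3.2}$$

This rule gives $\alpha_k\ge\min\{\gamma,\mu l/\|A\|^2\}$.

**Lemma 3.1** ([6, (3.6)–(3.10)], with $C_k=C$ and $Q_k=Q$) *If $\beta_k=\alpha_k$ and (3.2) holds, then for every $z\in\Omega$,*

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-4\alpha_kf(\bar x^k)-(1-\mu^2)\|x^k-\bar x^k\|^2 .$$

Since $\sqrt{2f}$ is $\|A\|$-Lipschitz, we have $f(x^k)\le2f(\bar x^k)+\|A\|^2\|x^k-\bar x^k\|^2$. On a normalized problem, the rule of Qu and Xiu therefore satisfies

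$$\sum_{k\geq0}f(x^k)\le\max\Big\{\frac1{2\min\{\gamma,\mu l\}},\frac1{1-\mu^2}\Big\},\qquad\text{so}\quad\min_{k\le N}f(x^k)=O(1/N). \tag{3.3}$$

Our lower bound does not assume (3.2), and it allows the two step sizes to differ.

**Definition 3.1** Let $\kappa\ge1$. Nonnegative steps are *$\kappa$-balanced* if, for every $k$,

$$\kappa^{-1}(1+\alpha_k)^{24/25}\le1+\beta_k\le\kappa(1+\alpha_k)^{26/25}.$$

Every choice with $\beta_k=\alpha_k\ge0$ is $1$-balanced. For balanced steps, neither the steps nor the ratios $\beta_k/\alpha_k$ need be bounded.

### 3.2 Amplifying chains

In $\mathbb R^3$ put

$$D=\operatorname{diag}(0,1,2),\qquad e=(1,1,1),\qquad d=(2,-3,1),$$

and define the linear forms

$$\xi(y)=\langle d,y\rangle,\qquad v(y)=-\xi(Dy)=\langle(0,3,-2),y\rangle.$$

Then $\xi(e)=0$ and $v(e)=1$. One may think of $\xi$ as a position and of $v$ as its velocity. The next lemma shows that the velocity survives arbitrary nonnegative pushes along $e$. It also gives an interval of thresholds that the position first crosses at the next long step.

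**Lemma 3.2** *Let $0<\eta\le2^{-8}$ and $s,\lambda,u>0$, with $\sigma:=\lambda s\le\eta$. Let $J\ge0$, and suppose that nonnegative steps satisfy*

$$\alpha_k<s,\qquad\alpha_k-\beta_k\le(1-60\eta)s\quad(k<J),\qquad\lambda\sum_{k<J}\beta_k\le\eta .$$

*Let $y^0=ue$ and, with arbitrary $g_k,h_k\ge0$,*

$$\bar y^k=y^k-\lambda\alpha_kDy^k+g_ke,\qquad y^{k+1}=y^k-\lambda\beta_kD\bar y^k+h_ke. \tag{3.4}$$

*Then there are $U\ge u$ and a closed interval $\mathcal I\subset(0,2U)$ of length $\eta\sigma U$ such that, for every $b\in\mathcal I$:*

(i) *$v(y^J)\ge(1-8\eta)U$;*

(ii) *$\xi(y^k)\le b$ for $k\le J$, and $\xi(\bar y^k)\le b$ for $k<J$;*

(iii) *$\xi(y^J)+\lambda\alpha\,v(y^J)\ge b+\eta\sigma U$ for every $\alpha\ge s$.*

*Proof* Put $U_k=u+\sum_{i<k}(h_i+\lambda\beta_ig_i)$ and $U=U_J$. From (3.4),

$$y^{k+1}=(I-\lambda\beta_kD+\lambda^2\alpha_k\beta_kD^2)y^k+h_ke+\lambda\beta_kg_k(-De).$$

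The matrix in parentheses is diagonal. Its entries are $1$, a number in $[1-\lambda\beta_k,1]$, and a number in $[1-2\lambda\beta_k,1]$. Hence $y^k/U_k$ is a convex combination of vectors of the forms

$$(1,\delta_1,\delta_2)\quad\text{and}\quad(0,-\delta_1,-2\delta_2),\qquad\delta_1\in[1-\eta,1],\quad \delta_2\in[1-2\eta,1].$$

On these two vectors, respectively,

- $v$ equals $3\delta_1-2\delta_2$ and $4\delta_2-3\delta_1$;
- $\xi$ equals $2-3\delta_1+\delta_2$ and $3\delta_1-2\delta_2$;
- $v\circ D$ equals $3\delta_1-4\delta_2$ and $8\delta_2-3\delta_1$.

It follows that

$$(1-8\eta)U_k\le v(y^k)\le(1+4\eta)U_k,\qquad\xi(y^k)\le(1+4\eta)U_k,\qquad v(Dy^k)\le6U_k. \tag{3.5}$$

This proves (i).

For $k<J$, (3.4) gives

$$\xi(\bar y^k)=\xi(y^k)+\lambda\alpha_kv(y^k),\qquad\xi(y^{k+1})=\xi(y^k)+\lambda\beta_kv(\bar y^k),$$

and (3.5) gives $v(\bar y^k)\ge v(y^k)-6\lambda\alpha_kU_k\ge0$. Thus $\xi(y^k)$ is nondecreasing, starting from $\xi(y^0)=0$. Moreover,

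$$\begin{aligned}\xi(\bar y^k)-\xi(y^{k+1})&\le\lambda(\alpha_k-\beta_k)v(y^k)+6\lambda^2\alpha_k\beta_kU_k\\&\le\big[(1-60\eta)(1+4\eta)+6\eta\big]\sigma U\le(1-50\eta)\sigma U.\end{aligned}$$

Take

$$\mathcal I=\big[\xi(y^J)+(1-10\eta)\sigma U,\ \xi(y^J)+(1-9\eta)\sigma U\big].$$

The preceding estimates give $\mathcal I\subset(0,2U)$ and (ii). Finally, (iii) follows from (i). ∎

A *code* consists of integers

$$r\ge160,\qquad n\ge1,\qquad\ell_0,\dots,\ell_n\ge0,\qquad m_i\ge0,\quad1\le j_i\le2^{\ell_i+2}\eta^{-2}\quad(0\le i<n),$$

where $s=2^r$ and $\eta=s^{-1/20}\le2^{-8}$. A code determines the numbers

$$\lambda_i=\frac{\eta}{2^{\ell_i}s},\qquad u_0=1,\qquad\rho_i=\eta^22^{m_i-\ell_i}u_i,\qquad b_i=j_i\rho_i,\qquad u_{i+1}=\eta s\rho_i. \tag{3.6}$$

Its *chain* has stages $y_0,\dots,y_n\in\mathbb R^3$, with link $i$ joining stages $i$ and $i+1$. We define one chain of each type.

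**Type I.** The set $C$ is the whole space, and

$$f=\sum_{i\le n}\frac{\lambda_i}2\langle Dy_i,y_i\rangle+\frac12\sum_{i<n}\big(\langle d,y_i\rangle-\langle e,y_{i+1}\rangle-b_i\big)_+^2 .$$

Thus $A$ has components $\sqrt{\lambda_iD}\,y_i$ and $\langle d,y_i\rangle-\langle e,y_{i+1}\rangle$. The corresponding factors of $Q$ are $\{0\}$ and $(-\infty,b_i]$. Since $\langle d,e\rangle=0$, the link rows of $A$ are pairwise orthogonal, and each has squared norm $17$. Hence $\|A\|^2\le18$.

**Type II.** Link $i$ has two extra scalar variables $z_i,z_i'$, and

$$f=\tfrac12\|Ax\|^2=\sum_{i\le n}\frac{\lambda_i}2\langle Dy_i,y_i\rangle+\frac12\sum_{i<n}(z_i+z_i')^2,$$

$$C=\big\{x:\ \langle d,y_i\rangle-z_i\le b_i,\ \ -z_i'-\langle e,y_{i+1}\rangle\le0\ \text{ for } i<n\big\}.$$

The constraint normals are pairwise orthogonal, with squared norms $15$ and $4$. So $C$ is a box, and $\|A\|^2\le2$.

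In both cases $0$ is a solution. The chain starts at $y_0=e$, with all other variables equal to zero.

**Lemma 3.3** *Fix $r\ge160$, and let $s$ and $\eta$ be as above. Suppose that $N$ pairs of nonnegative steps satisfy*

$$\alpha_k\ge s/2\ \Longrightarrow\ \beta_k\ge60\eta s, \tag{3.7}$$

*and that exactly $n\ge1$ of them have $\alpha_k\ge s$. These long steps divide the others into $n+1$ consecutive groups, possibly empty. Let $t_0,\dots,t_n$ be the sums of $\beta_k$ over the groups. Then, for either type, there is a code with these $r$ and $n$ such that $2^{\ell_i}\le1+2t_i/s$ for all $i$, and its chain satisfies*

$$f(x^N)\ge\lambda_nu_n^2/32 .$$

*Proof* Let $k_0<\dots<k_{n-1}$ be the indices of the long steps, and put $k_{-1}=-1$. Choose the least $\ell_i\ge0$ with $2^{\ell_i}s\ge t_i$. Then $2^{\ell_i}\le1+2t_i/s$ and $\lambda_it_i\le\eta$. By (3.7), every step with $\alpha_k<s$ satisfies $\alpha_k-\beta_k\le(1-60\eta)s$. So group $i$ meets the step assumptions of Lemma 3.2 with $\lambda=\lambda_i$.

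Let $\mathcal T_i$ be the chain with only the stages $0,\dots,i$ and the links between them. We choose $m_i$ and $j_i$ successively so that the following holds.

> $(\mathrm P_i)$ In the run on $\mathcal T_i$, stage $i$ vanishes at $x^k$ and $\bar x^k$ for $k\le k_{i-1}$. At $x^{k_{i-1}+1}$ it equals $ue$ for some $u\ge u_i$.

Statement $(\mathrm P_0)$ is the initial condition. Assume $(\mathrm P_i)$. In $\mathcal T_i$, the earlier part of the chain acts on the last stage only by adding nonnegative multiples of $e$. This follows from the gradient of $f$ for type I, and from (2.1) for type II. Therefore stage $i$ obeys (3.4), whatever the earlier stages do, and Lemma 3.2 applies to group $i$. It provides $U\ge u_i$ and an interval $\mathcal I$, with $\sigma=\eta2^{-\ell_i}$.

Suppose $i<n$. Choose $m_i\ge0$ with $2^{m_i}u_i\le U<2^{m_i+1}u_i$. Then $\rho_i\le\eta\sigma U$, so $\mathcal I$ contains a point $b_i=j_i\rho_i$ with

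$$1\le j_i<2U/\rho_i<2^{\ell_i+2}\eta^{-2}.$$

Attach link $i$ and stage $i+1$. By $(\mathrm P_i)$ and Lemma 3.2(ii), the new link has no effect before step $k_i$. For type II we also use that pushes along $e$ do not change $\xi$, so the bounds of Lemma 3.2(ii) hold before projection as well. Hence, up to $x^{k_i}$, the run on $\mathcal T_{i+1}$ is the run on $\mathcal T_i$ extended by zeros.

At step $k=k_i$, Lemma 3.2(iii) shows that $\xi(y_i)$ exceeds $b_i$ by some $\omega\ge\rho_i$ at the point $x^k-\alpha_kF(x^k)$. In both types, stage $i+1$ of $\bar x^k$ is zero.

- For type I, the gradient at $\bar x^k$ has component $-\omega e$ in stage $i+1$. That stage becomes $\beta_k\omega e$.
- For type II, (2.1) gives $\bar z_i=\omega/15$ and $\bar z_i'=0$. The point $x^k-\beta_kF(\bar x^k)$ therefore has $z_i'=-\beta_k\omega/15$ and $y_{i+1}=0$. After projection, stage $i+1$ becomes $(\beta_k\omega/60)e$.

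By (3.7), $\beta_k\omega/60\ge\eta s\rho_i=u_{i+1}$. This proves $(\mathrm P_{i+1})$.

For $i=n$, Lemma 3.2(i) shows that the last stage $y$ of $x^N$ has $v(y)\ge\frac{31}{32}u_n$. The Cauchy–Schwarz inequality gives $v(y)^2\le11\langle Dy,y\rangle$. Thus $f(x^N)\ge\lambda_nv(y)^2/22\ge\lambda_nu_n^2/32$. ∎

### 3.3 One problem for all step sequences

We now combine the chains and obtain the main result.

**Theorem 3.1** *For each of the types I and II there is an SFP in $\ell^2$, with $\|A\|\le1$, $0\in\Omega$ and $\|x^0\|^2\le\frac12$, that has the following property. For every $\kappa\ge1$ there is $K=K(\kappa)\ge1$ such that, for every $N\ge1$ and all $\kappa$-balanced steps in (3.1),*

$$\sum_{k<N}\beta_k\le KN\qquad\text{or}\qquad f(x^N)\ge1. \tag{3.8}$$

*Proof* For each code, multiply the starting point and the thresholds $b_i$ of its chain by

$$\theta=r^{-1}2^{-\ell_n}\prod_{i<n}\eta\,2^{-3-\ell_i-m_i}.$$

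This multiplies the whole run by $\theta$ and the values of $f$ by $\theta^2$. Take the direct sum over all codes. Its operator satisfies $\|A\|^2\le18$. For one link, the squared weights add up to at most

$$\sum_{\ell,m\ge0}2^{\ell+2}\eta^{-2}\cdot\eta^22^{-6}4^{-\ell-m}=\frac16.$$

Consequently

$$\|x^0\|^2=3\sum_{\text{codes}}\theta^2\le3\cdot\frac43\cdot\sum_{n\ge1}6^{-n}\cdot\sum_{r\ge160}r^{-2}<\frac1{100}.$$

Fix $\kappa$. Choose $r_0\ge160$ so large that

$$5\kappa\sum_{r\ge r_0}2^{-r/100}\le\frac12$$

and, for all $r\ge r_0$ and $s=2^r$,

$$\kappa^{-1}(s/2)^{24/25}-1\ge60s^{19/20},\qquad2^{-24}r^{-2}s^{3/20}\ge1. \tag{3.9}$$

By the first inequality in (3.9), $\kappa$-balanced steps satisfy (3.7) for every $r\ge r_0$. They also satisfy $\beta_k\le5\kappa2^{26r/25}$ whenever $\alpha_k<2^{r+1}$.

Put $B=5\kappa2^{26r_0/25}$, and suppose that $T:=\sum_{k<N}\beta_k>2BN$. Let $n_r$ be the number of indices $k<N$ with $\alpha_k\ge2^r$. If $n_r<T2^{-21r/20}$ for all $r\ge r_0$, then

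$$T\le BN+\sum_{r\ge r_0}5\kappa2^{26r/25}n_r\le BN+T/2,$$

which is a contradiction. So there is $r\ge r_0$ for which $n=n_r\ge1$ and $T\le ns/\eta$.

Take the code that Lemma 3.3 gives for this $r$. By the arithmetic–geometric mean inequality,

$$\prod_{i=0}^n2^{\ell_i}\le\Big(1+\frac{2T}{(n+1)s}\Big)^{n+1}\le(3/\eta)^{2n}. \tag{3.10}$$

In the product $\theta u_n$ the numbers $m_i$ cancel, and (3.6) gives

$$\theta u_n=r^{-1}2^{-\ell_n}\prod_{i<n}2^{-3-2\ell_i}\eta^4s .$$

We keep only this chain's contribution to $f$. Using (3.10) and $3^8<2^{13}$,

$$\begin{aligned}f(x^N)\ge\frac{\lambda_n(\theta u_n)^2}{32}&\ge\frac{\eta}{32\,s\,r^2}\big(2^{-6}\eta^8s^2\big)^n\prod_{i=0}^n2^{-4\ell_i}\\&\ge\frac{\eta}{32\,s\,r^2}\big(2^{-19}\eta^{16}s^2\big)^n\ \ge\ 2^{-24}r^{-2}s^{3/20}\ \ge\ 1.\end{aligned}$$

The last line uses $2^{-19}\eta^{16}s^2=2^{-19}s^{6/5}\ge1$, then $n\ge1$, and then (3.9). So (3.8) holds for this problem with $K=2B$.

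It remains to rescale. Divide $A$ and $Q$ by $\sqrt{18}$. This divides $f$ by $18$, and steps $(\alpha_k,\beta_k)$ for the new problem act as steps $(\alpha_k/18,\beta_k/18)$ for the old one. If the former are $\kappa$-balanced, the latter are $21\kappa$-balanced. Finally multiply $x^0$, $C$ and $Q$ by $5$, which multiplies the values of $f$ along a run by $25$. The resulting problem does not depend on $\kappa$, and it has all the stated properties with a larger $K$. ∎

**Theorem 3.2** *Fix $\kappa\ge1$ and one of the types I and II, and let $K=K(\kappa)$.*

(i) *For every $N\ge1$ there is a normalized SFP of that type in $\ell^2$ such that all $\kappa$-balanced steps give*
$$\min_{k\le N}f(x^k)\ge\frac1{32KN}.$$

(ii) *There is a single normalized SFP of that type in $\ell^2$ such that all $\kappa$-balanced steps give*
$$f(x^N)\ge\frac1{128KN(2+\log_2N)^2}\qquad\text{for every }N\ge1.$$

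(iii) *For every $N\ge1$ and $\gamma>0$ there is a finite-dimensional normalized SFP of that type such that all $\kappa$-balanced steps in $[0,\gamma]$ give $\min_{k\le N}f(x^k)\ge1/(64KN)$.*

*Proof* Consider an unconstrained scalar variable $w$ with objective $\lambda w^2/2$. Iteration (3.1) multiplies it by $1-\lambda\beta_k+\lambda^2\alpha_k\beta_k\ge1-\lambda\beta_k$. If $\lambda\sum_{i<k}\beta_i\le\frac12$, its objective after $k$ steps is therefore at least $\lambda(w^0)^2/8$.

(i) Add such a variable, with $\lambda=1/(2KN)$ and $w^0=1/\sqrt2$, to the problem of Theorem 3.1. For each $k\le N$, either $f(x^k)\ge1$ or $\sum_{i<k}\beta_i\le KN$. In the second case the added variable contributes at least $1/(32KN)$.

(ii) For each $j\ge0$, add a variable with $\lambda=1/(2^{j+1}K)$ and $w^0=1/(2j+2)$. The squares of these starting values sum to less than $\frac12$. Argue as in (i), using the variable with $j=\lceil\log_2N\rceil$.

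(iii) The permitted step sequences of length $N$ form a compact set. For each of them, finitely many summands of the problem in (i) already contribute more than $1/(64KN)$ at every $k\le N$. These contributions are continuous in the steps. By compactness, one finite set of summands works for all the sequences. ∎

**Remark 3.1** (1) By (3.3) and Theorem 3.2(i), the optimal worst-case order is $1/N$, and the rule of Qu and Xiu attains it. Some extra factor is necessary in (ii), because (3.3) makes $f(x^k)$ summable on every fixed problem.

(2) On the problem of Theorem 3.1, $f\le\frac14$ on the ball $\|x\|\le\|x^0\|$. By Lemma 3.1, a run with $\beta_k=\alpha_k$ that passes (3.2) stays in this ball. Its average step is thus at most $K(1)$, however the trial steps are chosen.

(3) When $C=H_1$, Tseng's method [15] and the subgradient extragradient method [16] coincide with (3.1) with $\beta_k=\alpha_k$. The projection and contraction method [17], with a fixed relaxation factor and test (3.2), also has the form (3.1), with $\beta_k/\alpha_k$ bounded above and away from zero. The type I bounds apply to all three.

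(4) Some condition linking the two steps is necessary. With $\alpha_k=0$ and $x^0\in C$, (3.1) is the CQ algorithm, which can be accelerated [10].

(5) We use exact projections because the half-space relaxation of [3, 6] has no dimension-free rate for $f$ in general. Take $A=I$, $C=\mathbb R^{2N}$, $Q=\{y:\max_jy_j\le0\}$ and $x^0=(2N)^{-1/2}(1,\dots,1)$, with coordinate vectors as subgradients. Each relaxed iteration changes at most one coordinate, so $f(x^N)\ge\frac14$ for all steps.

## 4 Application to linear equations

Now let $C=H_1$, $Q=\{b\}$ and $\beta_k=\alpha_k$. Put $M=A^*A$ and $x^*=P_\Omega x^0$. Then

$$x^{k+1}-x^*=p(\alpha_kM)(x^k-x^*),\qquad p(t)=1-t+t^2.$$

For $\alpha_k>0$, test (3.2) reads

$$\alpha_k\|M^2(x^k-x^*)\|\le\mu\|M(x^k-x^*)\|.$$

The same polynomial, in a squared variable, governs the extragradient method on biaffine games. The use of power-law steps and the corresponding critical exponent in that setting are due to Wu et al. [14]. Here we obtain the exact order with steps that pass (3.2), together with a lower bound valid for all steps on one problem.

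We use the elementary bounds

$$\tfrac34\max\{1,t^2\}\le p(t)\le\max\{1,t^2\},\qquad p(t)\ge\exp(-t)\qquad(t\ge0), \tag{4.1}$$

and $p(t)\le\exp(-t/2)$ for $0\le t\le\frac12$. Define

$$\psi(t)=\int_0^1\log p(tw^{-4/3})\,dw .$$

**Lemma 4.1** *The function $\psi$ is continuous and positive on $(0,\infty)$, and $\psi(t)\ge2+2\log t$. For $t>0$ and integers $j\ge1$,*

$$\prod_{i>j}p\big(t(j/i)^{4/3}\big)\le\tfrac43\exp(-j\psi(t)).$$

*Proof* For $0<a<1$ we have the classical formula

$$\int_0^\infty u^{-a-1}\log(1+u)\,du=\frac{\pi}{a\sin\pi a}.$$

Since $p(u)=(1+u^3)/(1+u)$, it gives

$$\int_0^\infty u^{-7/4}\log p(u)\,du=\frac{4\pi}3\Big(\frac1{\sin(\pi/4)}-\frac1{\sin(3\pi/4)}\Big)=0 .$$

Hence $\varphi(w)=\log p(tw^{-4/3})$ has integral zero over $(0,\infty)$. It is positive for $w<t^{3/4}$ and negative for $w>t^{3/4}$, so $\psi(t)>0$. Continuity follows by dominated convergence. By (4.1),

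$$\psi(t)\ge\log\tfrac34+2\log t+\tfrac83\ge2+2\log t.$$

The function $\varphi$ decreases to $\log\frac34$ and then increases to $0$. Its total increase is $\log\frac43$, and therefore

$$\sum_{i>j}\varphi(i/j)\le j\int_1^\infty\varphi(w)\,dw+\log\tfrac43=-j\psi(t)+\log\tfrac43. \qquad ∎$$

For an integer $n\ge2$ put $a_j=\frac\mu2(n/j)^{4/3}$ for $j\ge1$, and consider the following rule.

> Take $6n$ steps of size $a_n$. Then try $a_n,a_{n-1},\dots,a_2$ in this order, taking each step that passes (3.2). Stop at the first failure, or after taking $a_2$.

**Theorem 4.1** *Let $C=H_1$, $Q=\{b\}$ and $\beta_k=\alpha_k$.*

(i) *On every normalized problem the rule above takes fewer than $7n$ steps, all of which pass (3.2). Its last iterate $x$ satisfies $f(x)\le c_\mu n^{-4/3}$, where $c_\mu$ depends only on $\mu$.*

(ii) *For every $N\ge1$ there is a normalized problem on which all nonnegative steps give*
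$$\min_{k\le N}f(x^k)\ge\tfrac12\exp(-6)\,N^{-4/3}.$$

*Proof* (i) Steps of size $a_n=\mu/2$ pass (3.2), because $\|M\|\le1$. Let $j$ be the index of the failed step, or $j=1$ if no step fails. At termination,

$$z:=x-x^*=P(M)(x^0-x^*),\qquad P(\lambda)=p(a_n\lambda)^{6n}\prod_{i=j+1}^np(a_i\lambda).$$

Since $\sum_{i>n}a_i\le3na_n$, for $0<\lambda\le1$ we have

$$p(a_n\lambda)^{6n}\le\exp(-3na_n\lambda)\le\prod_{i>n}p(a_i\lambda).$$

With $t=a_j\lambda$, Lemma 4.1 now gives $0<P(\lambda)\le\frac43\exp(-j\psi(t))$. In particular,

$$P(\lambda)\le\tfrac43,\qquad t^2P(\lambda)\le\exp\big(-(j-1)\psi(t)\big). \tag{4.2}$$

If $j=1$, then $tP(\lambda)^2\le\frac{16}9$, and so $f(x)=\frac12\langle Mz,z\rangle\le1/a_1$.

Suppose $j\ge2$. By Lemma 4.1, $c:=\inf_{t\ge\mu/2}\psi(t)$ is positive. Split the spectrum of $M$ at $t=\mu/2$. Failure of the test, together with (4.2), gives

$$\mu\|Mz\|<a_j\|M^2z\|\le\frac\mu2\|Mz\|+\frac{\exp(-(j-1)c)}{a_j}.$$

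By Lemma 3.1, $\|z\|\le1$. Hence

$$f(x)\le\tfrac12\|Mz\|\le\frac{j^{4/3}\exp(-(j-1)c)}{\mu a_1}.$$

The numerator is bounded in terms of $\mu$ alone, and $a_1=\frac\mu2n^{4/3}$. This proves (i).

(ii) In $L^2(0,1)$ take $x^0\equiv1$ and $b=0$. Let $A$ be multiplication by $\sqrt{\lambda(w)}$, where $\lambda(w)=\min\{1,(Nw)^{-4/3}\}$. By (4.1), $p(\alpha\Lambda)\le\frac43\Lambda^2p(\alpha)$ for $\Lambda\ge1$. So for every $\alpha\ge0$,

$$\int_0^1\log p(\alpha\lambda(w))\,dw\ge\psi(\alpha N^{-4/3})-\int_0^{1/N}\Big(\log\frac43+\frac83\log\frac1{Nw}\Big)dw\ge-\frac3N .$$

Since $\lambda(w)\ge N^{-4/3}$, Jensen's inequality gives, for $k\le N$,

$$2f(x^k)=\int_0^1\lambda(w)\prod_{i<k}p(\alpha_i\lambda(w))^2\,dw\ge N^{-4/3}\exp(-6k/N)\ge \exp(-6)N^{-4/3}. \qquad ∎$$

## 5 Conclusions

With exact projections and nonnegative steps, the best possible line search gives the modified CQ algorithm the worst-case order $N^{-4/3}$ on consistent linear equations. Once a box constraint is allowed in either space, the optimal order is $1/N$, and the original Armijo search attains it. The extragradient correction thus rules out the step-size acceleration that is available to the plain CQ algorithm.

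The constant $K$ in our proof is very large, and the hard problems have high dimension. The results therefore leave room for substantial gains on particular problems, such as those observed in [6]. The best constant, the optimal order in fixed dimension, and the weakest condition linking $\alpha_k$ and $\beta_k$ that prevents acceleration are not determined here.
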